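\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\sc\Large Almost Sure Convergence of Regression\\[2pt] on Empirical Principal Components}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Regression on the first $D$ principal components uses an empirical projector $\hat\Pi_D$, so the best available prediction of a new response is $\E[Y|\hat\Pi_D\bX]$ rather than $\E[Y|\Pi_D\bX]$. We ask whether the former converges almost surely to the latter when no smoothness is assumed. For every bounded design in $\R^d$ with a bounded density and a spectral gap, the answer depends only on the number $d-D$ of discarded components. If $d-D\geq3$, convergence holds for all bounded responses. If $d-D\leq2$, then for a generic binary response the predictions oscillate between $0$ and $1$ at almost every point. In the first case we also find the critical moment exponent for unbounded responses, and we cover functional data. As an application, the PCA-kernel regression estimate is strongly pointwise consistent under the classical bandwidth conditions, except when one component is retained out of two or three.
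\end{abstract}

\section{Introduction}

Local averaging estimates are valued in part because their consistency requires no regularity of the regression function (see Gy\"orfi et al.\ \cite{GKKW} for a general account). A basic result of this kind is due to Devroye \cite{Dev}. For covariates in $\R^D$ and a bounded response, the naive kernel estimate converges almost surely at almost every point, provided that its bandwidth satisfies
\begin{equation}\label{band}
h_n\to0\quad\mbox{and}\quad nh_n^D/\log n\to\infty.
\end{equation}
In applications, however, the $D$ covariates are often produced by a Principal Component Analysis (PCA) of the same sample, and they change with each new observation.

To be specific, let $\mathcal D_n=\{(\bX_1,Y_1),\hdots,(\bX_n,Y_n)\}$ consist of the first $n$ terms of a sequence of independent copies of $(\bX,Y)$, also independent of $(\bX,Y)$. Here $\bX$ is a centered variable with distribution $\mu$ in a separable Hilbert space $\mathcal F$, and $\E|Y|<\infty$. Let $\Pi_D$ and $\hat\Pi_D$ be the projectors on the first $D$ eigenvectors of $\Gamma=\E[\bX\otimes\bX]$ and $\Gamma_n=n^{-1}\sum_{i\leq n}\bX_i\otimes\bX_i$. Biau and Mas \cite{BM} studied the PCA-kernel estimate
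$$\hat r_n^D(\bx)=\frac{\sum_{i=1}^nY_iK(\|\hat\Pi_D(\bx-\bX_i)\|/h_n)}{\sum_{i=1}^nK(\|\hat\Pi_D(\bx-\bX_i)\|/h_n)}\qquad(0/0=0)$$
and the pseudo-estimate $r_n^D$, in which $\Pi_D$ replaces $\hat\Pi_D$. Each has its own regression function, namely
$$\tilde r_n^D(\bX)=\E[Y\,|\,\hat\Pi_D\bX,\mathcal D_n]\quad\mbox{and}\quad r^D(\bX)=\E[Y\,|\,\Pi_D\bX].$$
The results of \cite{BM} compare the two projectors and the two estimates, almost surely and in mean square. Our question concerns the two regression functions: {\it does $\tilde r_n^D(\bx)$ converge to $r^D(\bx)$ almost surely, for $\mu$-almost all $\bx$?} The conditioning $\sigma$-fields are not nested, so the martingale convergence theorem does not apply.

We have not found this question in the literature, where it is bypassed by regularity assumptions. The comparison of estimates in \cite{BM} comes with a rate and needs no density. It assumes regularly varying small ball probabilities, a locally Lipschitz $r^D$ and $D>2$, so that the error of the projector is much smaller than the bandwidth. Forzani et al.\ \cite{FRS} obtain convergence in probability after a sufficient dimension reduction. They assume either smoothness together with $nh_n^2\to\infty$, or joint continuity of the regression function in the point and the projection. For general estimated covariates, Mammen et al.\ \cite{MRS} and Wu et al.\ \cite{Wu} postulate a Lipschitz-type dependence of the conditional expectation on the first stage, and a first-stage error of order $o(h_n)$. Eckstein et al.\ \cite{EIT} bound the integrated error of kernel ridge regression after PCA.

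We show that, for a bounded design with a bounded density in $\R^{D+k}$ and a gap after the $D$-th eigenvalue, the answer is positive for all bounded $Y$ {\it if and only if $k\geq3$} (Section 2). For $k\geq3$ we also determine how many moments $Y$ must have. The critical exponent is
\begin{equation}\label{qstar}
q^\star=\frac{k}{k-1}\quad\mbox{if }D=1,\qquad q^\star=1+\frac2k\quad\mbox{if }D\geq2.
\end{equation}
The positive results hold in Hilbert spaces as well. Section 3 treats the kernel sums of \cite{BM} for every $D\geq1$, including bandwidths far below the error of the projector. Section 4 identifies the dimensions in which Devroye's conditions (\ref{band}) remain sufficient for $\hat r_n^D$. The longer proofs are collected in Section 5.

The threshold $k=3$ is that of P\'olya's recurrence theorem. The value $\tilde r_n^D(\bx)$ is an average over a $k$-plane through $\bx$, whose tilt moves with $n$ like a Brownian path. A Nikodym set provides a bad tilt at every $\bx$, and for $k\leq2$ the path comes arbitrarily close to it. On the other hand, averaging over $k$-planes gains $k/2$ derivatives, whereas a supremum along a Brownian path costs only one.

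This gain of derivatives is classical (Falconer \cite{F80}, Oberlin and Stein \cite{OS}). Maximal averages over deterministic families of subspaces are studied by Di Plinio and Parissis \cite{DP}, and Chang et al.\ \cite{CDK} weigh smoothing against the dimension of a parameter set for spherical averages. We borrow the bootstrap argument for lacunary directions from Nagel et al.\ \cite{NSW} and Carbery \cite{Car}, the category argument from del Junco and Rosenblatt \cite{JR}, and the idea of the moment computation in Section 5.3 from Chatterjee \cite{Cha}.

\section{Asymptotics for PCA regression functions}

Let $\lambda_1\geq\lambda_2\geq\hdots$ and $\mathbf e_1,\mathbf e_2,\hdots$ be the eigenvalues and eigenvectors of $\Gamma$, and fix $k\geq1$ with $D+k\leq\dim\mathcal F$. We write $\bx=(u,z)$, where $u\in\R^D$ holds the first $D$ scores and $z=\bx-\Pi_D\bx$. We further split $z=(z',z'')$, where $z'\in\R^k$ holds the next $k$ scores. Accordingly, $\bX=(\bU,\bZ)=(\bU,\bZ',\bZ'')$.

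\medskip
\noindent\textbf{Assumption Set $\mathbf A_k$}
\begin{itemize}
\item[$(\mathbf{A1})$] $\E\bX=0$, $\|\bX\|\leq1$ a.s., and $\lambda_D>\lambda_{D+1}$.
\item[$(\mathbf{A2})$] Given $\bZ''$, the vector $(\bU,\bZ')$ has a Lebesgue density, bounded by a deterministic constant.
\end{itemize}
If $\mathcal F=\R^{D+k}$, then $(\mathbf{A2})$ just says that $\bX$ has a bounded density. A random function whose scores are independent, each with a bounded density, satisfies $(\mathbf{A2})$ for every $k$.

Let $\nu$ be the product of the Lebesgue measure on the unit ball of $\R^k$ and the distribution of $\bZ''$. Then $\mu$ has a bounded density $f$ with respect to $\mathrm du\otimes\nu$, and $\|w-z\|\leq3$ for $w,z$ in the support of $\nu$. We denote by $f_D(u)$ and $f_{\bZ}(z)$ the marginals of $f$, and set $r(\bx)=\E[Y|\bX=\bx]$. The positive constants $c$ and $C$ may change at each occurrence.

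We first describe the fibres of $\hat\Pi_D$. For a symmetric operator $H$ with small Hilbert-Schmidt norm $\|H\|$, let $\Pi(H)$ be the projector on the first $D$ eigenvectors of $\Gamma+H$. By the Cauchy integral formula (Kato \cite{Kato}), $\Pi(\cdot)$ has bounded first and second derivatives near $0$. The kernel of $\Pi(H)$ is the graph $\{(A(H)w,w):w\in\ker\Pi_D\}$, where $A=-\Pi_{11}^{-1}\Pi_{12}$ in block notation, and $A(\cdot)$ has the same regularity. Writing $Aw=A'w'+A''w''$, we have the usual first-order expansion
\begin{equation}\label{lin}
A'(H)=\Lambda H+\mathcal O(\|H\|^2),\qquad(\Lambda H)_{ab}=-\frac{\langle H\mathbf e_a,\mathbf e_{D+b}\rangle}{\lambda_a-\lambda_{D+b}}\quad(a\leq D,\ b\leq k).
\end{equation}
The random matrix $\Lambda(\bX\otimes\bX)$ is centered. Its covariance is nondegenerate, since by $(\mathbf{A2})$ a nonzero bilinear form in $(\bU,\bZ')$ cannot vanish almost surely.

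One auxiliary statistic will be needed. Choose $\kappa>0$ such that the matrix $\Sigma=\E[(\bZ'\otimes\bZ')\ind_{\{f_{\bZ}(\bZ)\geq\kappa\}}]$ is invertible, let $\Sigma_n$ be its empirical version, and put
$$H_n=\Gamma_n-\Gamma,\qquad\xi_n=(H_n,\Sigma_n-\Sigma),\qquad\mathcal E_n=\{\|\xi_n\|\leq\delta\}.$$
The constant $\delta>0$ depends only on $\mu$. It is small enough that the above regularity and the operator norm bound $\|\Pi(H)-\Pi_D\|\leq1/2$ hold for $\|H\|\leq3\delta$, and it is decreased once more in Lemma \ref{Lball}. We set $A_n=A(H_n)$ if $\|\xi_n\|\leq3\delta$, and $A_n=0$ otherwise. As $\xi_n$ is a mean of independent, centered, bounded Hilbert-valued variables, we have (Pinelis \cite{Pin})
\begin{equation}\label{hoef}
\Pp(\|\xi_n\|\geq t)\leq2\exp(-cnt^2),\qquad t\geq0.
\end{equation}
Hence, almost surely, $\mathcal E_n$ holds for all large $n$ and $\|A_n\|=\mathcal O(\sqrt{\log n/n})$.

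Consider now the positive operators
$$T_Ag(u,z)=\int g(u+A(w-z),w)\,\nu(\mathrm dw).$$
They are bounded on every $L^q(\mathrm du\otimes\nu)$, uniformly in $A$. On $\mathcal E_n$, the maps $\hat\Pi_D$ and $(u,z)\mapsto u-A_nz$ have the same kernel. Moreover, for fixed $A$, the pair $(\bU-A\bZ,\bZ)$ has density $(v,w)\mapsto f(v+Aw,w)$. Therefore
\begin{equation}\label{ratio}
\tilde r_n^D=\frac{T_{A_n}(rf)}{T_{A_n}f}\quad\mbox{on }\mathcal E_n,\qquad r^D=\frac{T_0(rf)}{T_0f},\qquad T_0f=f_D.
\end{equation}
For integrable $g$, continuity of translations and dominated convergence give
\begin{equation}\label{transl}
\int\sup_{|v|\leq\varepsilon}\left[\int|g(u+v,w)-g(u,w)|\,\mathrm du\right]\nu(\mathrm dw)\to0\quad\mbox{as }\varepsilon\to0.
\end{equation}
Thus $\tilde r_n^D(\bX)\to r^D(\bX)$ in probability for every $k\geq1$, and only almost sure convergence is at issue.

To study it, we group the sample sizes into blocks $I_j=\{n:4^j\leq n<4^{j+1}\}$ and decompose $g$ by frequency in the variable $u$. Let $\chi$ be a smooth radial function on $\R^D$, equal to $1$ for $|\eta|\leq1$ and to $0$ for $|\eta|\geq2$. Let $P_l$ be the Fourier multiplier $\chi(2^{-l}\eta)$, and $\Delta_l=P_l-P_{l-1}$. For $n\in I_j$ and $i\in\mathbb Z$, define
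$$R_{n,i}=\ind_{\mathcal E_n}T_{A_n}\Delta_{j+i}\quad\mbox{if }i\geq1,\qquad R_{n,i}=\ind_{\mathcal E_n}(T_{A_n}-T_0)\Delta_{j+i}\quad\mbox{if }i\leq0.$$
Then, with convergence in $L^q$ for $1<q<\infty$,
\begin{equation}\label{dec}
\ind_{\mathcal E_n}(T_{A_n}g-P_jT_0g)=\sum_{i\in\mathbb Z}R_{n,i}g.
\end{equation}
We write $\|\cdot\|_q$ for the norm of $L^q(\mathrm du\otimes\nu\otimes\Pp)$. The next lemma, proved in Section 5, is the only place where $k\geq3$ is used. Note that $q^\star<2$ exactly when $k\geq3$.

\begin{lem}\label{Lblock}
Suppose that $\mathbf A_k$ holds with $k\geq3$, and let $q^\star<q\leq2$. There exist $\varepsilon>0$ and $j_0$ such that, for all $j\geq j_0$, $i\in\mathbb Z$ and $g\in L^q(\mathrm du\otimes\nu)$,
$$\Big\|\max_{n\in I_j}|R_{n,i}g|\Big\|_q\leq C2^{-\varepsilon|i|}\|g\|_q.$$
\end{lem}

We can now give the positive half of the answer.

\begin{theo}\label{Tpos}
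Suppose that $\mathbf A_k$ holds with $k\geq3$, and let $q^\star$ be as in (\ref{qstar}).
\begin{itemize}
\item[$(i)$] If $q^\star<q\leq2$ and $g\in L^q(\mathrm du\otimes\nu)$, then $\|\sup_n\ind_{\mathcal E_n}|T_{A_n}g|\|_q\leq C\|g\|_q$, and $T_{A_n}g\to T_0g$ almost everywhere for $\mathrm du\otimes\nu\otimes\Pp$.
\item[$(ii)$] If $\E|Y|^q<\infty$ for some $q>q^\star$, then, for $\mu$-almost all $\bx$,
$$\tilde r_n^D(\bx)\to r^D(\bx)\quad\mbox{a.s.}$$
\end{itemize}
\end{theo}
In particular, a finite variance is enough as soon as $k\geq3$. For functional data satisfying $\mathbf A_k$ for all $k$, any moment of order $q>1$ is enough.

\medskip
\noindent\textbf{Proof of Theorem \ref{Tpos}}\quad Restrict attention to $j_0\leq j\leq J$, and let $M_J$ be the best constant in
$$\Big\|\max_j\max_{n\in I_j}\ind_{\mathcal E_n}T_{A_n}|g|\Big\|_q\leq M_J\|g\|_q.$$
It is finite, as only finitely many $n$ are involved. For fixed $i$, consider the linear map $(g_j)_j\mapsto((R_{n,i}g_j)_{n\in I_j})_j$ from $L^q(\ell^s)$ to $L^q(\ell^s(\ell^\infty))$. For $s=q$, its norm is at most $C2^{-\varepsilon|i|}$ by Lemma \ref{Lblock}. For $s=\infty$, its norm is at most $C(1+M_J)$. Indeed, the $T_A$ are positive, and $|\Delta_{j+i}g_j|$ is dominated by a multiple of the Hardy-Littlewood maximal function, in $u$, of $\max_j|g_j|$. By the Riesz-Thorin theorem for mixed norms (Benedek and Panzone \cite{BP}), the norm for $s=2$ is at most $C2^{-\varepsilon q|i|/2}(1+M_J)^{1-q/2}$.

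Apply this to $g_j=(\Delta_{j+i-1}+\Delta_{j+i}+\Delta_{j+i+1})g$. We have $R_{n,i}g_j=R_{n,i}g$ for $n\in I_j$, and $\|(\sum_j|g_j|^2)^{1/2}\|_q\leq C\|g\|_q$ by the Littlewood-Paley inequality (Stein \cite{St}, Chapter IV). Summing over $i$ in (\ref{dec}) gives
\begin{equation}\label{square}
\Big\|\Big(\sum_{j=j_0}^J\max_{n\in I_j}\ind_{\mathcal E_n}|T_{A_n}g-P_jT_0g|^2\Big)^{1/2}\Big\|_q\leq C(1+M_J)^{1-q/2}\|g\|_q.
\end{equation}
Since $\|\sup_j|P_jT_0g|\|_q\leq C\|g\|_q$, it follows that $M_J\leq C(1+M_J)^{1-q/2}$. Hence $M_J$ is bounded in $J$. This proves the maximal inequality, the terms $n<4^{j_0}$ being finite in number.

Letting $J\to\infty$ in (\ref{square}) shows that the series converges almost everywhere, so its terms tend to $0$. As $P_jT_0g\to T_0g$ almost everywhere and $\mathcal E_n$ holds eventually, $(i)$ follows.

For $(ii)$ we may assume $q\leq2$. Both $f$ and $rf$ belong to $L^q(\mathrm du\otimes\nu)$ because $f$ is bounded, and $f_D(u)>0$ for $\mu$-almost all $\bx$. We conclude by $(i)$ and (\ref{ratio}).\fin

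We turn to the negative half, and take $\mathcal F=\R^{D+k}$. Let $p_u=f(u,\cdot)/f_D(u)$, and let $(W_t)$ be a Brownian motion in $\R^{D\times k}$ such that $W_1$ has the covariance of $\Lambda(\bX\otimes\bX)$. We call {\it profile} a lower semicontinuous function $\phi:\R^D\times\R^k\to[0,\infty]$ which is $\mathbb Z^D$-periodic in its first argument. For an integer $N\geq1$, a point $s\in[0,1]^D$ and a matrix $B\in\R^{D\times k}$, we set
$$\phi_N(u,z)=\phi(Nu,z),\qquad\Phi(s,\bx,B)=\int\phi(s+B(w-z),w)\,p_u(w)\,\mathrm dw.$$
The notation $\tilde r_n^D[g]$ refers to the response $Y=g(\bX)$. The following lemma, also proved in Section 5, reduces the construction of counterexamples to a question about Brownian paths.

\begin{lem}\label{Ltransfer}
Suppose that $\mathcal F=\R^{D+k}$ and $\mathbf A_k$ holds. Let $\phi$ be a profile and $a\geq0$. Assume that, for $\mathrm ds\otimes\mu$-almost all $(s,\bx)$, we have $\sup_{t>0}\Phi(s,\bx,W_t)>a$ a.s. Then, for every integer $p$,
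$$\Pp\Big(\sup_{n\geq p}\tilde r_n^D[\phi_N](\bX)>a\Big)\to1\quad\mbox{as }N\to\infty.$$
\end{lem}

Borel sets modulo $\mu$-null sets form a complete metric space for the distance $\mu(E\triangle E')$. A property is said to hold for a {\it generic} set if it holds on a dense $G_\delta$ of this space.

\begin{theo}\label{Tneg}
Suppose that $\mathcal F=\R^{D+k}$ and $\mathbf A_k$ holds.
\begin{itemize}
\item[$(i)$] Let $k\leq2$ and $Y=\ind_E(\bX)$, where $E$ is a generic set. Then, for $\mu$-almost all $\bx$,
$$\liminf_{n\to\infty}\tilde r_n^D(\bx)=0\quad\mbox{and}\quad\limsup_{n\to\infty}\tilde r_n^D(\bx)=1\quad\mbox{a.s.}$$
\item[$(ii)$] Let $k\geq3$ and $1\leq q<q^\star$. There exists $Y=r(\bX)\geq0$ with $\E Y^q<\infty$ such that, for $\mu$-almost all $\bx$, $\limsup_n\tilde r_n^D(\bx)=\infty$ a.s.
\end{itemize}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{Tneg}}\quad $(i)$ We use Nikodym's theorem in the following form (Falconer \cite{F86}; see also Mattila \cite{Mat}, Chapter 11). There is a Lebesgue-null set $\mathcal N\subset\R^2$ such that every point of the plane lies on a line whose other points all belong to $\mathcal N$.

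Given $\varepsilon>0$, choose an open set $O\supset\mathcal N$, invariant under translation by $(1,0)$, whose area within $[0,1]\times\R$ is at most $\varepsilon$. The profile $\phi(s,w)=\ind_O(s_1,w_1)$ satisfies $\mu(\phi_N=1)\leq C\varepsilon$ for all $N$.

By Fubini's theorem, the line attached to $(s_1,z_1)$ can be parallel to the first axis only for a null set of values of $z_1$. Otherwise it has the form $\{(s_1+\vartheta(w_1-z_1),w_1):w_1\in\R\}$. Now $\Phi(s,\bx,B)$ depends only on the first row of $B$, and is lower semicontinuous in this row by Fatou's lemma. It equals $1$ when the row is $\vartheta$ (for $k=1$) or $(\vartheta,0)$ (for $k=2$). The first row of $W_t$ is a nondegenerate Brownian motion in dimension $k\leq2$, so its range is almost surely dense. Therefore $\sup_t\Phi(s,\bx,W_t)=1$ a.s.

For $p\geq1$, let $\mathcal U_p$ be the class of sets $E$ such that
$$\Pp\Big(\sup_{n\geq p}\tilde r_n^D[\ind_E](\bX)>1-1/p\Big)>1-2^{-p}.$$
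It is open, since $E\mapsto\tilde r_n^D[\ind_E](\bX)$ is continuous in probability for each $n$. It is dense: for any $E$, the set $E\cup\{\phi_N=1\}$ is within $C\varepsilon$ of $E$, and it belongs to $\mathcal U_p$ for large $N$ by Lemma \ref{Ltransfer} and monotonicity. Complementation is an isometry, so by Baire's theorem a generic $E$ and its complement both belong to every $\mathcal U_p$. By the Borel-Cantelli lemma, the upper limit is then $1$ for both sets. Since $\tilde r_n^D[\ind_E]+\tilde r_n^D[\ind_{E^c}]\leq1$, assertion $(i)$ follows.

\smallskip
$(ii)$ Let $m=\min(D,2)$ and $\ell=k+m-2$, so that $q^\star=1+m/\ell$. We write $\bar s$ for the first $m$ coordinates of $s\in\R^D$, and $\bar w$ for the first $\ell$ coordinates of $w\in\R^k$. Let $\mathcal C\subset\R^m$ be a self-similar Cantor set of dimension $\gamma$, where $0<\gamma<\min(1,m+\ell-q\ell)$. For $y\in\R^\ell$, define
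$$\phi^y(s,w)=\mathrm{dist}\big((\bar s,\bar w),(\mathcal C+\mathbb Z^m)\times\{y\}\big)^{-\ell}.$$
The $\varepsilon$-neighborhood of $\mathcal C\times\{y\}$ has volume $\mathcal O(\varepsilon^{m+\ell-\gamma})$, and $q\ell<m+\ell-\gamma$. Hence the functions $\phi^y_N$ are bounded in $L^q(\mu)$, uniformly in $y$ and $N$.

If $f_D(u)>0$, then
\begin{equation}\label{div}
\int|\bar w-y|^{-\ell}p_u(w)\,\mathrm dw=\infty
\end{equation}
at every Lebesgue point $y$ where the marginal density of $\bar w$ under $p_u$ is positive. These points form a subset of positive measure of the unit ball. Drawing $y_1,y_2,\hdots$ uniformly in that ball and using Fubini's theorem, we obtain a deterministic sequence such that, for $\mu$-almost all $\bx$, some $y=y_i\neq\bar z$ satisfies (\ref{div}). Take the profile $\phi=\sum_i2^{-i}\phi^{y_i}$, and fix $s$ together with such a pair $(\bx,y)$.

A nondegenerate planar Brownian motion almost surely hits any given compact set of positive Hausdorff dimension (M\"orters and Peres \cite{MP}, Chapter 8). We apply this in two ways.
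\begin{itemize}
\item If $D\geq2$, the first two coordinates of $s+W_t(y-z)$ form such a motion, and it hits $\mathcal C$.
\item If $D=1$, the pair formed by $s+W_t((y,0)-z)$ and the last entry of $W_t$ is such a motion, because $y\neq\bar z$, and it hits $\mathcal C\times\{0\}$.
\end{itemize}
In both cases the value $B$ of $W_t$ at a positive hitting time satisfies
$$\phi^y(s+B(w-z),w)\geq\big((1+|B|)\,|\bar w-y|\big)^{-\ell}\quad\mbox{for all }w.$$
Thus $\Phi(s,\bx,B)=\infty$ by (\ref{div}). Lemma \ref{Ltransfer} provides integers $N_p$ such that
$$\Pp\Big(\sup_{n\geq p}\tilde r_n^D[\phi_{N_p}](\bX)>4^p\Big)>1-2^{-p}.$$
The function $r=\sum_p2^{-p}\phi_{N_p}$ belongs to $L^q(\mu)$, and it has the required property by the Borel-Cantelli lemma.\fin

\section{Equivalence of the kernel sums}

For a bounded response, let
$$\hat S_n^Y(\bx)=\sum_{i=1}^nY_iK\left(\frac{\|\hat\Pi_D(\bx-\bX_i)\|}{h_n}\right),$$
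and let $S_n^Y(\bx)$ be the same sum with $\Pi_D$. The choice $Y=1$ gives the sums $\hat S_n(\bx)$ and $S_n(\bx)$ of \cite{BM}.

\medskip
\noindent\textbf{Assumption Set $\mathbf K$}
\begin{itemize}
\item[$(\mathbf{K1})$] $K$ is nonnegative, continuous on $[0,1]$, zero elsewhere, and normalized by $\int_{\R^D}K(|v|)\,\mathrm dv=1$.
\item[$(\mathbf{K2})$] The sequence $(h_n)$ satisfies (\ref{band}).
\end{itemize}
When $D=1$, the bandwidth may be much smaller than $n^{-1/2}$. The two sums then involve mostly different observations, and a term-by-term comparison is of no use. We compare $\hat S_n^Y$ instead with
$$\bar S_n^Y(\bx)=\int_{\R^D}K(|v|)\,T_{A_n}(rf)(u+h_nv,z)\,\mathrm dv.$$
The proof of the next lemma is in Section 5.

\begin{lem}\label{Lconc}
Suppose that $\mathbf A_k$ holds for some $k\geq1$, that $\mathbf K$ holds, and that $0\leq Y\leq1$. For every $\varepsilon>0$,
$$\Pp\left(\left|\frac{\hat S_n^Y(\bx)}{nh_n^D}-\bar S_n^Y(\bx)\right|>\varepsilon\right)=\mathcal O(n^{-2}),$$
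uniformly over $\|\bx\|\leq1$ and over the conditional distribution of $Y$ given $\bX$.
\end{lem}

\begin{pro}\label{Psum}
Suppose that $\mathbf A_k$ and $\mathbf K$ hold and that $Y$ is bounded. Assume that $k\geq3$ or that $nh_n^2/\log n\to\infty$. Then, for $\mu$-almost all $\bx$, both $\hat S_n^Y(\bx)/(nh_n^D)$ and $S_n^Y(\bx)/(nh_n^D)$ converge a.s.\ to $r^D(\bx)f_D(u)$. In particular,
$$\hat S_n(\bx)\sim S_n(\bx)\quad\mbox{a.s.}$$
\end{pro}

\noindent\textbf{Proof of Proposition \ref{Psum}}\quad By linearity we may take $0\leq Y\leq1$. Put $g=rf$, so that $T_0g=r^Df_D$. Lebesgue's differentiation theorem gives, for almost all $u$,
\begin{equation}\label{leb}
\frac{\E S_n^Y(\bx)}{nh_n^D}=\int K(|v|)\,T_0g(u+h_nv,z)\,\mathrm dv\to T_0g(u,z).
\end{equation}
The claim for $S_n^Y$ follows from Bernstein's inequality and (\ref{band}), with no further condition on $k$ or $h_n$. By Lemma \ref{Lconc}, it remains to show that $\bar S_n^Y(\bx)$ differs from the integral in (\ref{leb}) by $o(1)$ a.s.

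If $k\geq3$, let $G_p=\sup_{n\geq p}|T_{A_n}g-T_0g|$. This function is bounded, and it decreases to $0$ almost everywhere by Theorem \ref{Tpos}. For $n\geq p$, the difference is at most $\int K(|v|)G_p(u+h_nv,z)\,\mathrm dv$, which tends to $G_p(u,z)$ almost everywhere. We then let $p\to\infty$.

If $nh_n^2/\log n\to\infty$, then $\|A_n\|=o(h_n)$ a.s. A change of variable yields
$$\bar S_n^Y(\bx)=\iint K\big(|v-h_n^{-1}A_n(w-z)|\big)\,g(u+h_nv,w)\,\mathrm dv\,\nu(\mathrm dw).$$
The claim follows because $g$ is bounded and translations of $K(|\cdot|)$ are continuous in $L^1(\R^D)$.\fin

With $Y=1$, the proposition says that the PCA-kernel density estimate $\hat S_n(\bx)/(nh_n^D)$ is strongly consistent at $\mu$-almost every point, with no continuity condition on $f$.

\section{Consistency of the regression estimate}

We return to $\hat r_n^D=\hat S_n^Y/\hat S_n$. A wide window averages out the oscillations found in Theorem \ref{Tneg}, whereas a narrow window reproduces them. The second fact is expressed by the next lemma, which is proved together with Lemma \ref{Ltransfer}.

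\begin{lem}\label{Lnarrow}
If $\mathbf K$ holds and $nh_n^2\to0$, then Lemma \ref{Ltransfer} remains true with $\hat r_n^D$ in place of $\tilde r_n^D$.
\end{lem}

\begin{theo}\label{Treg}
Suppose that $\mathbf A_k$ and $\mathbf K$ hold.
\begin{itemize}
\item[$(i)$] Assume that $k\geq3$ or that $nh_n^2/\log n\to\infty$. If $Y$ is bounded, then $\hat r_n^D(\bx)\to r^D(\bx)$ a.s.\ for $\mu$-almost all $\bx$.
\item[$(ii)$] Assume that $D=1$, $\mathcal F=\R^{1+k}$ with $k\leq2$, and $nh_n^2\to0$. Let $Y=\ind_E(\bX)$, where $E$ is a generic set. Then, for $\mu$-almost all $\bx$, the pseudo-estimate $r_n^D(\bx)$ converges a.s.\ to $r^D(\bx)$, but
$$\liminf_{n\to\infty}\hat r_n^D(\bx)=0\quad\mbox{and}\quad\limsup_{n\to\infty}\hat r_n^D(\bx)=1\quad\mbox{a.s.}$$
\end{itemize}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{Treg}}\quad Assertion $(i)$ follows from Proposition \ref{Psum}. The convergence of $r_n^D$ in $(ii)$ follows from the first paragraph of the proof of that proposition.

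The category argument for Theorem \ref{Tneg} $(i)$ used Lemma \ref{Ltransfer} and three properties of the map $E\mapsto\tilde r_n^D[\ind_E](\bX)$. This map is monotone, its values at $E$ and $E^c$ sum to at most $1$, and it is continuous in probability. The first two properties are clear for $\hat r_n^D$. The third holds because the labels generated by $E$ and $E'$ coincide with probability at least $1-n\mu(E\triangle E')$. With Lemma \ref{Lnarrow}, the same argument proves $(ii)$.\fin

In finite dimension, our results on the estimate take the following form.

\begin{cor}\label{Cor}
Let $\bX$ have a bounded density in $\R^d$, with $d>D$. Suppose that $(\mathbf{A1})$ and $(\mathbf{K1})$ hold. Convergence is understood a.s.\ at $\mu$-almost all points.
\begin{itemize}
\item[$(i)$] One has $\hat r_n^D\to r^D$ for all bounded $Y$ and all bandwidths satisfying (\ref{band}) if and only if $(D,d)\notin\{(1,2),(1,3)\}$.
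\item[$(ii)$] Let $(h_n)$ satisfy (\ref{band}) and $nh_n^2/\log n\to\infty$. One has $\hat r_n^D-\tilde r_n^D\to0$ for all bounded $Y$ if and only if $d-D\geq3$.
\end{itemize}
\end{cor}

\noindent\textbf{Proof of Corollary \ref{Cor}}\quad Theorem \ref{Treg} $(i)$ applies when $D\geq2$, since (\ref{band}) then implies $nh_n^2/\log n\to\infty$. It also applies when $D=1$ and $d\geq4$. In the two remaining cases, use Theorem \ref{Treg} $(ii)$ with $h_n=n^{-2/3}$. Under the conditions of $(ii)$ we have $\hat r_n^D\to r^D$, so the claim follows from Theorems \ref{Tpos} and \ref{Tneg}.\fin

Assertion $(ii)$ covers the customary bandwidth $h_n\asymp n^{-1/(4+D)}$. With this choice and at most two discarded components, the estimate converges, although the best predictor based on the same features may not. We leave two boundary cases open: the exponent $q=q^\star$, and, for the two exceptional pairs $(D,d)$, bandwidths between the orders $n^{-1/2}$ and $(\log n/n)^{1/2}$.

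\section{Proofs}

\subsection{Proof of Lemma \ref{Lblock}}

Put $l=i+j$, let $\psi$ be the Schwartz convolution kernel of $\Delta_0$, and let $t=3\cdot2^l\max_{n\in I_j}\|A_n\|$. We have $\|A_n\|\leq C\|\xi_n\|$, and $(\xi_n)$ is a reversed martingale. Doob's inequality and (\ref{hoef}) therefore give $\E t^p\leq C_p2^{ip}$ for every $p\geq1$.

For $i\leq0$, set $\Psi(u)=\sup_{|v|\leq t}|\psi(u+v)-\psi(u)|$. Then
$$\max_{n\in I_j}|R_{n,i}g(u,z)|\leq\iint2^{lD}\Psi(2^lv)\,|g(u-v,w)|\,\mathrm dv\,\nu(\mathrm dw),$$
and $\int\Psi\leq Ct(1+t)^D$. Young's inequality yields the bound $C2^i\|g\|_q$, as required.

From now on $i\geq1$. The same argument with $\Psi(u)=\sup_{|v|\leq t}|\psi(u+v)|$, whose integral is at most $C(1+t)^D$, gives
\begin{equation}\label{b1}
\Big\|\max_{n\in I_j}|R_{n,i}g|\Big\|_1\leq C2^{iD}\|g\|_1.
\end{equation}
We claim that, in addition,
\begin{equation}\label{b2}
\Big\|\max_{n\in I_j}|R_{n,i}g|\Big\|_s^s\leq C4^i\,2^{-ik(s-1)}\|g\|_s^s\quad\mbox{for }s=1,2.
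\end{equation}
Fix $z$ and $w''$, and put $g_0=g(\cdot,\cdot,w'')$ and $\theta_n=(A_n',A_n''(w''-z''))$. For $\theta=(B,v)\in\R^{D\times k}\times\R^D$, let
$$F(\theta,u)=\int_{|w'|\leq1}\Delta_lg_0(u+v+B(w'-z'),w')\,\mathrm dw'.$$
Then $T_{A_n}\Delta_lg(u,z)$ is the average of $F(\theta_n,u)$ over $w''$. By Jensen's inequality it suffices to prove, uniformly in $z$ and $w''$, that
$$Q:=\E\int\max_{n\in I_j}\ind_{\mathcal E_n}|F(\theta_n,u)|^s\,\mathrm du\leq C4^i\,2^{-ik(s-1)}\|g_0\|_{L^s}^s.$$

Let $\rho=2^{-l}$ and $d_0=Dk+D$. The function $F$ is smooth in $\theta$, and Sobolev's inequality on a ball of radius $\rho$ reads
$$|F(\theta_n,u)|^s\leq C\rho^{-d_0}\sum_{|\alpha|\leq d_0+1}\int_{|\theta-\theta_n|\leq\rho}|\rho^{|\alpha|}\partial_\theta^\alpha F(\theta,u)|^s\,\mathrm d\theta.$$
Differentiating under the integral sign, we find
$$\rho^{|\alpha|}\partial_\theta^\alpha F(\theta,u)=\int G_\alpha(u+v+B(w'-z'),w')\,\mathrm dw'.$$
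Here $G_\alpha$ is the product of $\rho^{|\alpha|}\ind_{\{|w'|\leq1\}}$, a monomial in $w'-z'$, and a $u$-derivative of order $|\alpha|$ of $\Delta_lg_0$. Hence $\|G_\alpha\|_{L^s}\leq C\|g_0\|_{L^s}$, and the Fourier transform $\widehat G_\alpha(\eta,\zeta)$ on $\R^D\times\R^k$ vanishes for $|\eta|<2^{l-1}$.

Integration in $u$ removes the translation $v-Bz'$. With $\pi(B,v)$ as in Lemma \ref{Lhit} below, we obtain
\begin{align*}
Q&\leq C\sum_\alpha\int\left[\rho^{-d_0}\int\pi(B,v)\,\mathrm dv\right]\int\left|\int G_\alpha(u+Bw',w')\,\mathrm dw'\right|^s\mathrm du\,\mathrm dB\\
&\leq C4^i\sum_\alpha\E\int\left|\int G_\alpha(u+\mathbf Bw',w')\,\mathrm dw'\right|^s\mathrm du,
\end{align*}
where $\mathbf B$ has independent centered Gaussian entries with variance a constant times $4^{-j}$. For $s=1$, the last expectation is at most $\|G_\alpha\|_{L^1}$. For $s=2$, by Plancherel's theorem, it equals
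$$(2\pi)^{-D}\int\E|\widehat G_\alpha(\eta,-\mathbf B^\top\eta)|^2\,\mathrm d\eta.$$
When $|\eta|\geq2^{i+j-1}$, the Gaussian vector $\mathbf B^\top\eta$ has a density on $\R^k$ bounded by $C2^{-ik}$. The expression is thus at most $C2^{-ik}\|G_\alpha\|_{L^2}^2$, and (\ref{b2}) is proved.

Let $m=\min(D,2)$. By (\ref{b1}) and (\ref{b2}), the linear map $g\mapsto(R_{n,i}g)_{n\in I_j}$ has norm at most $C2^{im}$ from $L^1$ to $L^1(\ell^\infty)$, and at most $C2^{-i(k-2)/2}$ from $L^2$ to $L^2(\ell^\infty)$. By interpolation, its norm from $L^q$ to $L^q(\ell^\infty)$ is at most $C2^{-i\varepsilon}$, where
$$\varepsilon=(k-2)\Big(1-\frac1q\Big)-m\Big(\frac2q-1\Big)=\frac{(k+m-2)(q-q^\star)}{q}>0.$$
Replacing $\varepsilon$ by $\min(\varepsilon,1)$ covers all $i\in\mathbb Z$.

\subsection{Proof of Lemmas \ref{Ltransfer} and \ref{Lnarrow}}

Let $\mathbf S$ be uniform on $[0,1]^D$, with $\mathbf S$, $\bX$ and $W$ independent, and fix $\varepsilon>0$. A profile is the increasing limit of bounded Lipschitz profiles. By monotone convergence and the continuity of $W$, one of these profiles and some times $t_1,\hdots,t_J>0$ satisfy
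\begin{equation}\label{finite}
\Pp\Big(\max_{j\leq J}\Phi(\mathbf S,\bX,W_{t_j})>a\Big)>1-\varepsilon.
\end{equation}
Both $\tilde r_n^D$ and $\hat r_n^D$ are monotone in the response, so we may replace $\phi$ by this profile.

Let $n_j=\lceil N^2/t_j\rceil$. By (\ref{lin}) and the central limit theorem, $(NA_{n_j})_{j\leq J}$ converges in distribution to $(t_jW_{1/t_j})_{j\leq J}$ as $N\to\infty$. By time inversion, this limit has the law of $(W_{t_j})_{j\leq J}$.

Take $n=n_j$. Put $h=0$ for Lemma \ref{Ltransfer} and $h=h_n$ for Lemma \ref{Lnarrow}, so that $Nh\to0$ in both cases. For $|v|\leq1$, the quantity $T_{A_n}(\phi_Nf)(u+hv,z)$ equals
$$\int\phi\big(Nu+Nhv+NA_n(w-z),w\big)\,f\big(u+hv+A_n(w-z),w\big)\,\mathrm dw.$$
Deleting $Nhv$ changes it by $\mathcal O(Nh)$. By (\ref{transl}), replacing the second factor by $f(u,w)$ changes it by a term which tends to $0$ in $L^1(\mu\otimes\Pp)$, uniformly in $v$. What remains is $f_D(u)\Phi(Nu,\bx,NA_n)$. The same computation applies to the constant profile $1$. Since $f_D(\bU)>0$ a.s., formula (\ref{ratio}) gives
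$$\tilde r_n^D[\phi_N](\bX)=\Phi(N\bU,\bX,NA_n)+o_{\Pp}(1).$$
The same expansion holds for $\hat r_n^D[\phi_N](\bX)$. To see this, integrate against $K(|v|)\,\mathrm dv$ and apply Lemma \ref{Lconc}, which is uniform in the response, to the numerator and the denominator.

By the Riemann-Lebesgue lemma, $\E[e^{2\pi\mathrm iN\langle b,\bU\rangle}G(\bX)]\to0$ for every nonzero $b\in\mathbb Z^D$ and every bounded Borel function $G$. Hence $(N\bU\bmod\mathbb Z^D,p_{\bU},\bZ)$ converges in distribution to $(\mathbf S,p_{\bU},\bZ)$ in $(\R^D/\mathbb Z^D)\times L^1(\R^k)\times\R^k$. This triple is independent of the $A_{n_j}$, and $\Phi$ is a continuous function of $(s,p_u,z,B)$. By the portmanteau theorem and (\ref{finite}), the probability in the statement has lower limit at least $1-\varepsilon$. As $\varepsilon$ is arbitrary, both lemmas follow.

\subsection{Proof of Lemma \ref{Lconc}}

The kernel $K$ lies between two nonnegative Lipschitz kernels supported in $[0,2]$ whose integrals over $\R^D$ are arbitrarily close. Both $\hat S_n^Y$ and $\bar S_n^Y$ are monotone in $K$, and $0\leq T_A(rf)\leq C$. We may therefore assume that $K$ is Lipschitz with support in $[0,2]$. Write $h=h_n$, $a=nh^D$ and $s=2\lceil\log n\rceil$. For large $n$, we have $s=o(a)$ and $a\leq nh$.

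For $I\subset\{1,\hdots,n\}$, let $H^I$ be the metric projection of $n^{-1}\sum_{i\notin I}\bX_i\otimes\bX_i-\Gamma$ on the ball $\{\|H\|\leq\delta\}$, and let $\Pi^I=\Pi(H^I)$. Then $\|\Pi^I-\Pi^\emptyset\|\leq C|I|/n$, and $\Pi^\emptyset=\hat\Pi_D$ on $\mathcal E_n$. For a deterministic $\Pi=\Pi(H)$ with $\|H\|\leq\delta$, set
$$K_i(\Pi)=Y_iK(\|\Pi(\bx-\bX_i)\|/h)\quad\mbox{and}\quad b(\Pi)=\E K_1(\Pi).$$
Writing the integration variable as $(u+hv+A(H)(w-z),w)$, we get
\begin{equation}\label{mean}
b(\Pi)=h^D\int_{\R^D}K(\|\Pi v\|)\,T_{A(H)}(rf)(u+hv,z)\,\mathrm dv.
\end{equation}
Since $\|\Pi v\|\geq|v|/2$, the same substitution shows that $\Pp(\|\Pi(\bx-\bX)\|\leq4h)\leq Ch^D$. If $\Pi'$ is another such projector with $\|\Pi-\Pi'\|\leq h/2$, then
\begin{equation}\label{lip}
|K_i(\Pi)-K_i(\Pi')|\leq Ch^{-1}\|\Pi-\Pi'\|\,\ind_{\{\|\Pi(\bx-\bX_i)\|\leq3h\}},
\end{equation}
and consequently $|b(\Pi)-b(\Pi')|\leq Ch^{D-1}\|\Pi-\Pi'\|$.

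Let $L$ count the indices $i$ with $\|\Pi^\emptyset(\bx-\bX_i)\|\leq3h$. If $|I|\leq s$ and every $i\in I$ is counted, then $\|\Pi^I(\bx-\bX_i)\|\leq4h$ for all $i\in I$. As $\Pi^I$ is independent of these observations, this has probability at most $(Ch^D)^{|I|}$. Expanding $L^s$ gives $\E L^s\leq(s+Ca)^s$. Thus $G=1+L/a$ satisfies $\E G^s\leq C^s$.

Define
\begin{gather*}
V=\sum_lK_l(\Pi^\emptyset)-nb(\Pi^\emptyset),\qquad V_i=\sum_{l\neq i}K_l(\Pi^{\{i\}})-nb(\Pi^{\{i\}}),\\
\zeta_i=K_i(\Pi^{\{i\}})-b(\Pi^{\{i\}}).
\end{gather*}
By (\ref{lip}) and $a\leq nh$,
$$|V-V_i|\leq CG,\qquad\Big|V-\sum_i\zeta_i\Big|\leq CG,\qquad\sum_i|\zeta_i|\leq CaG.$$
Moreover $\E[\zeta_iV_i^{s-1}]=0$, as is seen by conditioning on all observations but the $i$-th. Therefore
\begin{align*}
\E V^s&=\E\Big[\Big(V-\sum_i\zeta_i\Big)V^{s-1}\Big]+\sum_i\E\big[\zeta_i(V^{s-1}-V_i^{s-1})\big]\\
&\leq C\,\E\big[G|V|^{s-1}\big]+Csa\,\E\big[G^2(|V|+CG)^{s-2}\big].
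\end{align*}
With $\sigma=(\E V^s)^{1/s}$, H\"older's inequality gives $\sigma^s\leq C\sigma^{s-1}+Csa(\sigma+C)^{s-2}$. If $\sigma\geq s$, then $(1+C/\sigma)^s\leq e^C$, whence $\sigma^2\leq C\sigma+Csa$. In all cases $\sigma\leq C\sqrt{sa}=o(a)$, and Markov's inequality gives $\Pp(|V|>e\sigma)\leq e^{-s}\leq n^{-2}$.

Finally, on $\mathcal E_n$, formula (\ref{mean}) and the Lipschitz property of $K$ give $|\hat S_n^Y(\bx)/a-\bar S_n^Y(\bx)|\leq|V|/a+C\|H_n\|$. We conclude by (\ref{hoef}). None of the constants depends on $\bx$ or on the conditional distribution of $Y$.

\subsection{Two technical lemmas}

Both lemmas assume $\mathbf A_k$ for some $k\geq1$. The first says that, at arbitrarily fine scales, the law of $A_n'$ is dominated by a Gaussian law.

\begin{lem}\label{Lball}
If $\delta$ is small enough, then for all large $n$, all $B\in\R^{D\times k}$ and all $0<\rho\leq4/\sqrt n$,
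$$\Pp\big(\|\xi_n\|\leq2\delta,\ |A_n'-B|\leq\rho\big)\leq C(\rho\sqrt n)^{Dk}\exp(-cn|B|^2).$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{Lball}}\quad Suppose first that $\rho\geq1/n$. In this range we prove the bound with $3\delta$ in place of $2\delta$. The law of $\Lambda(\bX\otimes\bX)$ is carried by no affine hyperplane. By Esseen's inequality \cite{Ess}, a sum of $p$ independent copies of it falls in a given ball of radius $R\geq1$ with probability at most $C(R/\sqrt p)^{Dk}$.

For an integer $t\geq0$, let $\Omega_t$ be the part of our event on which $t\leq\sqrt n\|\xi_n\|<t+1$. On $\Omega_t$, by (\ref{lin}),
$$|n\Lambda H_n-nB|\leq C(t+1)^2n\rho\quad\mbox{and}\quad\sqrt n|B|\leq C(t+1).$$
Split the sample into two halves. On $\Omega_t$, one of them contributes a vector of norm at least $t\sqrt n/2$ to the sum $n\xi_n$. Apply (\ref{hoef}) to that half and, conditionally on it, Esseen's inequality to the other. This gives
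$$\Pp(\Omega_t)\leq Ce^{-ct^2}\big((t+1)^2\rho\sqrt n\big)^{Dk}.$$
Summing over the integers $t$ with $t+1\geq c\sqrt n|B|$ proves the bound.

Suppose now that $\rho<1/n$. For small $\delta$, the inequality $\|\Sigma_n-\Sigma\|\leq2\delta$ implies $\det\Sigma_n\geq\frac12\det\Sigma$. By the Cauchy-Binet formula, there are then indices $i_1<\hdots<i_k$ such that
$$\det(\bZ_{i_1}',\hdots,\bZ_{i_k}')^2\geq\tfrac12\det\Sigma\quad\mbox{and}\quad\min_lf_{\bZ}(\bZ_{i_l})\geq\kappa.$$
Take the first such tuple in lexicographic order; it depends only on $\bZ_1,\hdots,\bZ_n$. Condition on all the $\bZ_i$ and on the $\bU_i$ with other indices. Then $V=(\bU_{i_1},\hdots,\bU_{i_k})$ has a density bounded by $(\sup f/\kappa)^k$, supported in the convex set $\mathcal V$ which is the product of $k$ unit balls.

Moving $V$ within $\mathcal V$ changes $\xi_n$ by at most $C/n$. Hence, if our event has positive conditional probability, then
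\begin{equation}\label{coarse}
\|\xi_n\|\leq3\delta\quad\mbox{and}\quad|A_n'-B|\leq C/n
\end{equation}
for every $V\in\mathcal V$. The map $V\mapsto n\Lambda H_n$ is affine, and its linear part has entries $-\sum_lV_{l,a}\bZ'_{i_l,b}/(\lambda_a-\lambda_{D+b})$. By the choice of indices, its smallest singular value is at least $c$. Under (\ref{coarse}), the derivative of $V\mapsto nA_n'$ differs from this linear part by at most $C\delta$ throughout $\mathcal V$. The last two constants do not depend on $\delta$, so we may fix $\delta$ such that $V\mapsto nA_n'$ multiplies distances by at least $c/2$.

The values of $V$ realizing the event then form a set of diameter at most $Cn\rho$, which has conditional probability at most $C(n\rho)^{Dk}$. By the first part of the proof, (\ref{coarse}) has probability at most $Cn^{-Dk/2}\exp(-cn|B|^2)$. The product of these two bounds is the desired one.\fin

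The second lemma passes from a single sample size to a whole block. The price is the factor $4^i$, which reflects the dimension of a Brownian path.

\begin{lem}\label{Lhit}
Let $\|y\|\leq2$, $\theta_n=(A_n',A_n''y)$, $i\geq0$ and $\rho=2^{-i-j}$. Set
$$\pi(B,v)=\Pp\big(\mbox{for some }n\in I_j,\ \mathcal E_n\mbox{ holds and }|\theta_n-(B,v)|\leq\rho\big).$$
There exists $j_0$ such that, uniformly in $j\geq j_0$, $i$, $y$ and $B$,
$$\rho^{-Dk-D}\int_{\R^D}\pi(B,v)\,\mathrm dv\leq C4^i\,2^{jDk}\exp(-c4^j|B|^2).$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{Lhit}}\quad Let $N=4^j$ and $\mathcal G_n=\sigma(\xi_p,\,p\geq n)$. The sequence $(\xi_n)$ is a reversed martingale for $(\mathcal G_n)$, with $\|\xi_{n-1}-\xi_n\|\leq C/n$. Let $\tau$ be the {\it last} $n\in I_j$ realizing the event which defines $\pi(B,v)$, if there is one. Then $\{\tau=n\}\in\mathcal G_n$.

Put $L=\beta N4^{-i}=\beta N^2\rho^2$, where $0<\beta\leq1/2$. For $n\in I_j$ and an integer $0\leq s\leq L$, orthogonality of the increments gives
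$$\E\big[\|\xi_{n-s}-\xi_n\|^2\,\big|\,\mathcal G_n\big]\leq Cs/N^2\leq C\beta\rho^2.$$
Now $\theta_n$ is a fixed Lipschitz function of $\xi_n$ on $\{\|\xi_n\|\leq3\delta\}$. Choose $\beta$ to be a small enough constant. By Chebyshev's inequality, on $\{\tau=n\}$, the event
$$\big\{\|\xi_{n-s}\|\leq2\delta,\ |\theta_{n-s}-(B,v)|\leq2\rho\big\}$$
then has conditional probability at least $1/2$. There are at least $L$ admissible values of $s$, counting $s=0$. Therefore
$$\frac L2\,\pi(B,v)\leq\sum_{N/2\leq n<4N}\Pp\big(\|\xi_n\|\leq2\delta,\ |\theta_n-(B,v)|\leq2\rho\big).$$
We integrate in $v$ and apply Lemma \ref{Lball}, noting that $2\rho\leq4/\sqrt n$ in the sum:
\begin{align*}
L\int\pi(B,v)\,\mathrm dv&\leq C\rho^D\sum_{N/2\leq n<4N}\Pp\big(\|\xi_n\|\leq2\delta,\ |A_n'-B|\leq2\rho\big)\\
&\leq CN\rho^D(\rho\sqrt N)^{Dk}\exp(-cN|B|^2).
\end{align*}
Dividing by $L\rho^{Dk+D}$ gives the result.\fin

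\end{document}
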